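# The Price of Correlation in Offline Combinatorial Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline learning for combinatorial multi-armed bandits (CMAB) is known to succeed when each base arm of the optimal action is logged with probability at least $1/C$. That guarantee assumes that the expected reward is a function of the arm means, which fails for common nonlinear rewards once arms are correlated. We determine what base-arm coverage is worth under arbitrary correlation.

Consider choosing $k\ge C^2$ arms so that at least one succeeds, using $n$ semi-bandit records. For an arbitrary logger, the best approximation ratio is $\Theta(1/\sqrt C)$. Neither more data nor coverage of any fixed higher order improves it. For a logger that includes arms independently, the best ratio is $\Theta(\min\{1,\sqrt{\log n/C}\})$. One polynomial-time algorithm attains both ratios.

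For independent loggers we also find the exponent of the optimality gap, which is $1/(2(C-1))$ for $C\ge2$. Finally, we show that rewards witnessed by $w$ arms have sample complexity $\exp(\tilde\Theta(C^w))$, with only logarithmic dependence on the number of actions.

## 1 Introduction

A dataset of logged combinatorial actions rarely contains the optimal action, so a learner must assemble that action from fragments. Liu et al. (2025) showed that this can be done in their Off-CMAB framework. If each optimal arm is observed in a $1/C$ fraction of the records, their CLCB algorithm has suboptimality gap $\tilde O(k\sqrt{C/n})$.

The framework assumes that the expected reward depends only on the arm means. In its ranking and influence applications, this follows from independence of the outcomes. Yet correlation is often the reason to optimize a set at all. Similar items attract the same users, so a good list must be diverse.

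The assumption matters even with unlimited data. Take $k$ arms that succeed together with probability $2/(k+2)$. Take $k$ further arms that each succeed alone with probability $1/(k+2)$. Log each arm with probability $1/2$, and reward any action containing a success. Ranking arms by their means, or by lower confidence bounds, earns at most a $2/k$ fraction of the optimum.

An online learner can reach ratio $1-1/e$ under any correlation with polynomially many samples (Radlinski et al., 2008). For offline learners, two questions arise:

*(1) Does base-arm coverage still allow a good action to be assembled when arms are correlated? (2) How does the answer depend on the amount of data and on how it was logged?*

We answer both, with matching upper and lower bounds.

**Algorithm Design:** Our Shortlist-And-Subsample (SAS) algorithm greedily selects too many arms, using a conservative score that the logs can estimate. It then returns a random $k$-subset. With an independent logger, a Chebyshev polynomial makes the score behave as if arms were logged about $\log n$ times more often.

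**Theoretical Analysis:** Correlation costs a multiplicative factor, given in Table 1. With an independent logger, a small ratio $\alpha$ takes $\exp(\Theta(\alpha^2C))$ records, up to polynomial factors. The exponential dependence is on the coverage coefficient and not on the action size. A construction from projective geometry shows that covering all pairs, triples or $j$-tuples of arms cannot replace the logger's independence. We also treat non-submodular rewards, using an estimator derived from a quantum query algorithm.

**Practical Applications:** The results apply to ranking with correlated clicks, semantic caching, and influence maximization with dependent edges.

*Table 1. Best approximation ratio for the disjunctive reward, when $k\ge C^2$, the optimal reward is at least $1/2$, and $n\ge\mathrm{poly}(k,\log m)$. Ratios are capped at 1.*

| Logger | Semi-bandit feedback | Cascading feedback |
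|---|---|---|
| Arbitrary | $\Theta(1/\sqrt C)$ | $\Theta(1/C)$ |
| Independent | $\Theta(\sqrt{\log n/C})$ | $\sqrt{\log n/C}$, up to a factor $O(\log k)$ |

Appendix A discusses related work and the origins of the tools we use.

## 2 Problem Setting

### 2.1 Combinatorial Multi-armed Bandits with Correlated Arms

**Base arms and actions.** There are $m$ base arms. The outcome vector $X$ follows an unknown joint distribution $\mathbb D_{\rm arm}$, on which we make no assumption. Except in Theorem 4, the feasible actions are $\mathcal S=\{S\subseteq[m]:|S|\le k\}$.

**Reward function.** The reward $R(S,X)\in[0,1]$ is a known function of $S$ and $(X_i)_{i\in S}$, with $R(\emptyset,X)=0$. Write $r(S)=\mathbb E R(S,X)$, and let $S^*$ maximize $r$ over $\mathcal S$. We consider three classes.

- *Disjunctive.* Outcomes are binary, $U=\{i:X_i=1\}$, and $R(S,X)=\mathbb I\{S\cap U\ne\emptyset\}$.
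- *Submodular.* $R(\cdot,X)$ is monotone and submodular for every $X$.
- *$w$-witness.* Outcomes take finitely many values, and $R(S,X)=\max_{T\subseteq S,|T|\le w}h_T(X_T)$ for known functions $h_T$ with values in $[0,1]$.

The disjunctive reward belongs to both of the other classes.

### 2.2 Offline Data Collection and Performance Metric

**Offline dataset.** The learner receives $n$ i.i.d. records $(S_t,(X_{t,i})_{i\in S_t})$, where $n$ is even. The logger draws $S_t$ from an unknown distribution $\mathbb D_{\mathcal S}$, independently of $X_t\sim\mathbb D_{\rm arm}$. Logged sets need not be feasible. Let $p_i=\Pr[i\in S_t]$.

**Suboptimality gap.** Following Liu et al. (2025), define
$$\mathrm{SubOpt}(\hat S;\alpha)=\alpha\, r(S^*)-r(\hat S).$$
There, $\alpha$ reflects computational limits. Here it also reflects what the data can reveal. Our guarantees are in expectation over the data and the algorithm.

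### 2.3 Data Coverage Conditions

**Condition 1 (Base-arm coverage).** For a known $C\ge1$, we have $p_i\ge1/C$ for every $i\in S^*$.

**Condition 2 (Independent logger).** The events $\{i\in S_t\}$, $i\in[m]$, are independent.

**Remark 1.** Under semi-bandit feedback, Condition 1 is the infinity-norm coverage condition of Liu et al. (2025) with $C^*_\infty=C$. Condition 2 concerns only the logger, which a system designer controls.

Below, $c$ denotes a positive universal constant that may change between statements, and
$$\varepsilon_n=Ck^{3/2}\sqrt{\log(2mn)/n}.$$

## 3 SAS Algorithm and Theoretical Analysis

SAS has an integer parameter $\ell\in[1,C]$. Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and define
$$\psi(u)=\ell^2\int_0^u\Big(\frac{1-T_\ell(1-2v)}{2\ell^2v}\Big)^2dv,\qquad u_0=\frac1{(2\ell-1)C}.$$
Expand $\psi(1-z)=\sum_{j=0}^{2\ell-1}c_jz^j$. With the convention $0^0=1$, put
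$$g_\ell(y)=\sum_{j=0}^{2\ell-1}c_jb_j^{\,y},\qquad b_j=1-C\big(1-(1-u_0)^j\big).$$
In particular $g_1(y)=\mathbb I\{y\ge1\}$.

> **Algorithm 1** SAS: Shortlist-And-Subsample
>
> 1. Let $\hat p_i$ be the frequency of arm $i$ in the first $n/2$ logged sets. Put $\bar p_i=\hat p_i+\omega$, where $\omega=\sqrt{\log(2mn)/n}$.
> 2. For $t>n/2$, form $S'_t$ by keeping each $i\in S_t$ independently with probability $\min\{1,1/(C\bar p_i)\}$.
> 3. If $\ell=1$, let $\hat\Psi(A)=\frac2n\sum_{t>n/2}R(A\cap S'_t,X_t)$. Otherwise let $\hat\Psi(A)=\frac2n\sum_{t>n/2}g_\ell(|A\cap S'_t\cap U_t|)$.
> 4. Let $J=\lceil\sqrt{C/\ell}\,\rceil$ and $A=\emptyset$. Repeat $Jk$ times: add the arm $i\notin A$ that maximizes $\hat\Psi(A\cup\{i\})$. If $m<Jk$, first pad with dummy arms.
> 5. **Return** a uniformly random $k$-subset $\hat S$ of $A$.

Step 2 is a form of pessimism. It caps every arm's logging rate at $1/C$ and never upweights a rarely logged arm.

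**Theorem 1.** *Assume Condition 1. SAS runs in polynomial time and has the following guarantees.*

*(a) For any submodular reward and any logger, $\ell=1$ gives*
$$\mathbb E\,\mathrm{SubOpt}\Big(\hat S;\frac1{16\sqrt C}\Big)\le O(\varepsilon_n).$$

*(b) For the disjunctive reward under Condition 2, $\ell=\max\{1,\min\{\lfloor C\rfloor,\lfloor\frac1{20}\log n\rfloor\}\}$ gives*
$$\mathbb E\,\mathrm{SubOpt}\Big(\hat S;\ c\min\Big\{1,\sqrt{\frac{\log n}C}\Big\}\Big)\le O(n^{1/4}\varepsilon_n).$$

*Proof Idea.* If the shortlist has half the optimal reward, subsampling keeps a $1/J$ share of that. Otherwise, at every step some optimal arm has a large marginal reward, and the score detects about an $\ell/C$ share of it. The final score is then of order $(J\ell/C)\,r(S^*)$, and the subsample earns a constant fraction of the score. The choice of $J$ balances the two cases. See Appendix B.

**Lower bound result.** Both ratios are optimal up to universal constants.

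**Theorem 2.** *Consider the disjunctive reward. In each case below there is a logger with $p_i\ge1/C$ for all arms and $\mathbb E|S_t|\le k$. For every algorithm, even one that knows this logger, some $\mathbb D_{\rm arm}$ has $r(S^*)\ge1/2$ and satisfies the stated bound.*

*(a) Let $C\ge16$, $j\ge1$ and $k\ge C^j$. The logger plays only feasible actions, and $\Pr[T\subseteq S_t]\ge C^{-|T|}$ for every set $T$ of at most $j$ arms. For every $n$,*
$$\mathbb E\,r(\hat S)\le\frac{12}{\sqrt C}\,r(S^*).$$

*(b) Let $n\ge C\ge2$ and $k\ge C^2$. The logger satisfies Condition 2, and*
$$\mathbb E\,r(\hat S)\le c\sqrt{\frac{\log n}C}\;r(S^*).$$

*Proof Idea.* In one hidden group, arms succeed one at a time, so the whole group has high reward. In the other groups, rare outcomes with many successes produce the same observations on the logged sets. See Appendix C.

**Remark 2 (Discussion of Theorems 1 and 2).** When $r(S^*)\ge1/2$, the additive terms in Theorem 1 are negligible for $n\ge\mathrm{poly}(C,k,\log m)$. This gives the semi-bandit column of Table 1. Replaying a logged action guarantees only the ratio $1/C$. Thus the data always allow a quadratic improvement on that guarantee, and for general loggers they allow no more.

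**Near-optimal actions.** With an independent logger, the gap eventually vanishes, but at a nonparametric rate.

**Theorem 3.** *Consider the disjunctive reward under Conditions 1 and 2, with $C\ge2$.*

*(a) Some algorithm satisfies*
$$\mathbb E\,\mathrm{SubOpt}(\hat S;1)\le O\Big(\big(k\log(2mn)/n\big)^{\frac1{2(C-1)}}\Big).$$

*(b) For every $\zeta>0$ there are $c_1,c_2>0$, depending only on $C$ and $\zeta$, such that the following holds for $k\ge c_1\log n$ and $m=k+1$. Every algorithm has, on some instance,*
$$\mathbb E\,\mathrm{SubOpt}(\hat S;1)\ge\frac{c_2}k\,n^{-\frac1{2(C-1)}-\zeta}.$$

So a gap of $\mathrm{poly}(k)\,n^{-1/2}$, up to logarithms, survives correlation exactly when $C\le2$. The exponent comes from population recovery (Polyanskiy et al., 2017). Part (a) applies their estimator. Part (b) adapts their method to show that choosing an action has the same exponent as estimation, already at logarithmic action size. The proof is in Appendix D.

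**General nonlinear rewards.** An independent logger also suffices when arms complement one another. One example is a reward that requires a working route of at most $w$ links.

**Theorem 4.** *Fix $w$. Consider a $w$-witness reward and any action family $\mathcal S$, under Conditions 1 and 2. For $\epsilon\in(0,1)$, some algorithm has $\mathbb E\,\mathrm{SubOpt}(\hat S;1)\le\epsilon$ whenever*
$$n\ge\exp\big(c_w\,C^w\log(2C)\log^{w+1}(2/\epsilon)\big)\cdot\log(2m|\mathcal S|),$$
*where $c_w$ depends only on $w$. Conversely, for all large $C$, some such problem with $\log(m|\mathcal S|)\le\mathrm{poly}(C^w)$ requires $n\ge\exp(cC^w)$ for $\epsilon=1/4$.*

*Proof Idea.* Split an action randomly into $K$ blocks. One record can simulate $K/C$ of them. A quantum algorithm finds a witness with $O(K^{w/(w+1)})$ block queries, which is below $K/C$ once $K$ is of order $C^{w+1}$. Its acceptance probability is a low-degree polynomial, which can be extrapolated from the visible blocks. The estimator is classical, and we make no claim about its running time. See Appendix E.

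## 4 Applications

### 4.1 Offline Learning for Cascading Bandits with Correlated Clicks

A user with a random set $U$ of attractive items scans a list and clicks the first item in $U$. The record contains the list and the click position, if any. The reward is disjunctive, and $p_i$ is the probability that item $i$ is listed.

**Theorem 5.** *Assume cascading feedback and Condition 1.*

*(a) Replaying a logged list has ratio at least $1/C$. For $C\ge8$ and $k\ge C$, there is a logger under which every item is examined with probability at least $1/C$, yet no algorithm guarantees a ratio above $16/C$ for any $n$.*

*(b) Suppose the $k$ positions are drawn i.i.d. from a known distribution $\lambda$, with repeats allowed. Let $C\ge2$, $k\ge C^2$ and $(10k)^8\le n\le\exp(C\log^2k)$. A polynomial-time algorithm satisfies*
$$\mathbb E\,\mathrm{SubOpt}\Big(\hat S;\frac c{\log k}\sqrt{\frac{\log n}C}\Big)\le\tilde O(n^{1/4}\varepsilon_n).$$
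*The bound of Theorem 2(b) also holds for a logger of this type.*

The proof is in Appendix F.

### 4.2 Offline Learning for Semantic LLM Cache

Suppose stored entry $i$ would save $X_i\in[0,1]$ on the incoming query, and savings are observed for stored entries. The cache uses its best entry, so $R(S,X)=\max_{i\in S}X_i$. Entries with similar meanings have correlated savings.

For each record, draw $\vartheta$ uniformly from $[0,1]$ and set $U=\{i:X_i>\vartheta\}$. Then $r(S)=\Pr[S\cap U\ne\emptyset]$, and $U\cap S_t$ is observable. Theorems 1–3 therefore apply.

### 4.3 Offline Learning for Influence Maximization with Dependent Edges

Let the live-edge graph on $V$ nodes have any distribution. Suppose each record reveals the edges leaving activated nodes. Let $U$ be the set of nodes that reach a uniformly random target. Then $U\cap S_t$ is observable, and the influence spread of $S$ is $V\Pr[S\cap U\ne\emptyset]$. Theorems 1 and 3(a) apply, with coverage measured on the seeds and additive errors multiplied by $V$.

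## 5 Conclusion and Future Directions

Under arbitrary correlation, base-arm coverage alone supports the ratio $\Theta(1/\sqrt C)$. An independent logger restores near-optimality, at a sample cost exponential in $C$.

Several questions remain open. Our algorithms need to know $C$, our lower bounds need large $k$, and Theorem 5(b) leaves a factor $\log k$. Theorem 2(a) handles coverage up to order $\log_Ck$. We do not know whether coverage of all orders gives polynomial sample complexity for fixed $C$.

---

Appendix A reviews related work. Appendices B–F prove Theorems 1–5 in order. Appendix G contains auxiliary lemmas.

## A Extended Related Works

### A.1 Combinatorial and Offline Bandits

The closest work is Liu et al. (2025). Other results based on item-level coverage assume additive rewards (Swaminathan et al., 2017) or a multinomial logit model (Han et al., 2025). Chen et al. (2016) study rewards that depend on more than the means, online and with independent arms. Radlinski et al. (2008) and Streeter and Golovin (2008) allow arbitrary dependence but choose their actions adaptively.

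### A.2 Optimization from Samples

Balkanski et al. (2017) prove that coverage functions cannot be optimized within a constant factor from polynomially many sampled values. Their bounds are in terms of the ground-set size. Ours are in terms of coverage and sample size, and our lower bounds allow semi-bandit feedback. We use their device of hiding one good group among bad ones. Their algorithm also balances a sampled set against a random subset of promising elements, a precursor of Lemma 2.

Chen et al. (2020; 2021) obtain constant ratios when records identify the covered elements of a fixed graph or independent cascade model. In our setting, each record comes from a fresh outcome with an unrestricted distribution.

### A.3 Population Recovery and Polynomial Methods

Evaluating one action with a disjunctive reward under an independent logger is lossy population recovery (Dvir et al., 2012; Moitra and Saks, 2013; Polyanskiy et al., 2017). That theory gives accurate evaluations when $\log n$ is large compared with $C$. Theorems 1 and 2 describe what can be achieved below that scale and under dependent logging.

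Chebyshev approximation of unions goes back to Linial and Nisan (1990), and its dual form appears in Bogdanov et al. (2016). Extrapolation by a factor $\log n$ is familiar from unseen-species estimation (Orlitsky et al., 2016; Wu and Yang, 2019).

## B Proof for the Upper Bound Result

For a set function $f$, write $f(i\mid A)=f(A\cup\{i\})-f(A)$.

**Lemma 1 (Thinning).** *Let $\gamma=2C\omega$. With probability at least $1-1/n$ over the first half of the data, the rates $p'_i=\Pr[i\in S'_t]$ satisfy $p'_i\le1/C$ for all $i$, and $p'_i\ge(1-\gamma)/C$ for $i\in S^*$.*

*Proof.* By Hoeffding's inequality, all arms satisfy $p_i\le\bar p_i\le p_i+2\omega$, except with probability $2me^{-n\omega^2}=1/n$. On this event $p'_i\le p_i/(C\bar p_i)\le1/C$. For $i\in S^*$ we have $C\bar p_i\ge1$, so $Cp'_i=p_i/\bar p_i\ge1-2C\omega$. ∎

We condition on this event whenever we use thinning. Under Condition 2, it gives
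$$S'_t\overset d=S^\circ\cap W. \tag{1}$$
Here $S^\circ$ contains each arm with probability $1/C$, $W$ contains arm $i$ with probability $Cp'_i$, and all these choices are independent. Define $r'(A)=\mathbb E R(A\cap W,X)$. For a $w$-witness reward, a witness in $S^*$ survives in $W$ with probability at least $1-w\gamma$. Hence
$$r'\le r,\qquad r'(S^*)\ge(1-w\gamma)\,r(S^*). \tag{2}$$
The disjunctive reward has $w=1$.

**Lemma 2 (Shortlisting).** *Let $f$ be monotone and submodular, let $\Psi$ be a set function, and let $f(\emptyset)=\Psi(\emptyset)=0$. Suppose that, for some $\theta>0$:*

1. *$\Psi(i\mid A)\ge\theta f(i\mid A)$ for all $A$ and all $i\in S^*$;*
2. *whenever $|A|=Jk$, a uniform $k$-subset $\hat S$ of $A$ has $\mathbb Ef(\hat S)\ge\Psi(A)/4$;*
3. *$|\hat\Psi-\Psi|\le\xi$ on all sets of size at most $Jk$.*

*Then $Jk$ greedy steps on $\hat\Psi$, followed by uniform subsampling, give*
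$$\mathbb Ef(\hat S)\ge\min\Big\{\frac1{2J},\frac{\theta J}8\Big\}f(S^*)-Jk\xi.$$

*Proof.* Let $A$ be the final shortlist. First suppose $f(A)\ge f(S^*)/2$. Partition $A$ uniformly into $J$ sets of size $k$. Subadditivity gives $\mathbb Ef(\hat S)\ge f(A)/J$, as required.

Otherwise, every intermediate set $A'$ has $f(A')<f(S^*)/2$. By submodularity, some $i\in S^*\setminus A'$ has $f(i\mid A')\ge f(S^*)/(2k)$. Each greedy step therefore increases $\Psi$ by at least $\theta f(S^*)/(2k)-2\xi$. So $\Psi(A)\ge\theta Jf(S^*)/2-2Jk\xi$, and assumption 2 finishes the proof. ∎

**Lemma 3 (Scores based on counts).** *Let $\nu$ be a finite measure on sets of arms, and let $\beta\in(0,1]$. Let $\phi$ be nondecreasing, with $\phi(0)=0$, $\phi(1)\ge\beta/14$ and $\phi(N)\le\min\{2,\beta N\}$. Put*
$$f(A)=\nu\{U:U\cap A\ne\emptyset\},\qquad\Psi(A)=\int\phi(|U\cap A|)\,d\nu,\qquad J=\lceil\beta^{-1/2}\rceil.$$
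*Under assumption 3 of Lemma 2, the same procedure gives $\mathbb Ef(\hat S)\ge\frac{\sqrt\beta}{112}f(S^*)-Jk\xi$.*

*Proof.* Adding an arm decreases no count, and it raises the count of each newly hit set from 0 to 1. So assumption 1 holds with $\theta=\beta/14$.

Suppose $|A|=Jk$ and $|U\cap A|=N$. The subsample hits $U$ with probability at least
$$1-(1-1/J)^N\ge(1-1/e)\min\{1,N/J\}.$$
Since $\beta\le2/J$, we have $\phi(N)\le2\min\{1,N/J\}$, so assumption 2 holds. Now apply Lemma 2, using $\beta^{-1/2}\le J\le2\beta^{-1/2}$. ∎

**Proof of Theorem 1.** If $\gamma>1/2$, then $\varepsilon_n>1/4$ and the claims are trivial. Assume $\gamma\le1/2$.

Suppose the summands of $\hat\Psi$ are bounded in absolute value by $G\ge1$, and let $\Psi=\mathbb E\hat\Psi$. Apply Hoeffding's inequality and a union bound over at most $(m+1)^{Jk}$ sets. With probability at least $1-1/n$, assumption 3 holds with
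$$\xi=O\big(G\sqrt{Jk\log(2mn)/n}\big).$$
Since $J\le2\sqrt C$, this gives $Jk\xi=O(G\varepsilon_n)$. The two failure events cost at most $2/n$ in expectation.

*Part (a).* Here $G=1$ and $\Psi(A)=\mathbb E\,r(A\cap S'_t)$. For $i\in S^*\setminus A$, submodularity gives
$$\Psi(i\mid A)=\mathbb E\big[\mathbb I\{i\in S'_t\}\,r(i\mid A\cap S'_t)\big]\ge\frac{r(i\mid A)}{2C}.$$

For assumption 2, order $A$ uniformly at random and let $\hat S$ be its first $k$ arms. The expected increments of $r$ along this order are nonincreasing. Each increment after the $k$-th is therefore at most $\mathbb Er(\hat S)/k$, and so
$$\mathbb E\sum_{i\in A}r(i\mid\hat S)\le(J-1)\,\mathbb Er(\hat S).$$
Moreover, $r(A\cap S'_t)\le r(\hat S)+\sum_{i\in A\cap S'_t}r(i\mid\hat S)$. Taking $S'_t$ independent of $\hat S$ yields
$$\Psi(A)\le\Big(1+\frac{J-1}C\Big)\mathbb Er(\hat S)\le2\,\mathbb Er(\hat S).$$
Lemma 2, with $f=r$ and $\theta=1/(2C)$, gives the ratio $1/(16\sqrt C)$.

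*Part (b).* For $j\le2\ell-1$ we have $1-(1-u_0)^j\le1/C$, so $b_j\in[0,1]$. By Lemma 5,
$$|g_\ell|\le\sum_j|c_j|\le\|\psi\|\le100^\ell\le100\,n^{1/4}.$$
By (1), conditional on $N=|A\cap U\cap W|$, the observed count is $Y\sim\mathrm{Bin}(N,1/C)$. Since $\mathbb E[b_j^Y\mid N]=(1-u_0)^{jN}$, we get
$$\mathbb E[g_\ell(Y)\mid N]=\psi\big(1-(1-u_0)^N\big)=:\phi(N).$$

Put $\beta=\ell/C$. Then $\beta/2\le\ell^2u_0\le\beta\le1$, so Lemma 5 shows that $\phi$ satisfies the hypotheses of Lemma 3. Apply that lemma with $\nu$ the law of $U\cap W$, so that $f=r'$. By (2),
$$\mathbb Er(\hat S)\ge\frac1{224}\sqrt{\ell/C}\;r(S^*)-O(n^{1/4}\varepsilon_n).$$
Finally, $\ell\ge\min\{C/2,\frac1{40}\log n\}$. ∎

## C Proof for the Lower Bound Result

Let $P$ be a set of $k_0\le k$ arms, and let $\sigma$ be the uniform distribution on its singletons. Let $\eta$ be a signed measure on the nonempty subsets of $P$, with $\|\eta\|_1\le\kappa\le1/4$. Call $F\subseteq P$ *blind* if
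$$\sigma\{U:U\cap F=T\}=\eta\{U:U\cap F=T\}\quad\text{for every nonempty }T\subseteq F.$$

Put $L=\lceil\kappa^{-1/2}\rceil$ and $B=\lfloor k/k_0\rfloor$. Take disjoint copies $P_{b,g}$ of $P$, for $b\in[B]$ and $g\in[L]$. The ground set consists of these copies and possibly further arms that never succeed.

**Lemma 4 (Hiding a group).** *Suppose that, for each copy, $S_t\cap P_{b,g}$ is blind with probability at least $1-\tau$. Then for every algorithm, some outcome distribution has $r(S^*)\ge1/2$ and*
$$\mathbb Er(\hat S)\le(4\sqrt\kappa+n\tau)\,r(S^*).$$

*Proof.* Subscripts indicate the copy on which a measure is placed. On nonempty sets, define
$$\nu_0=\frac1{2B}\sum_{b,g}|\eta|_{b,g},\qquad\nu_g=\nu_0+\frac1{2B}\sum_b(\sigma-\eta)_{b,g}\quad(g\in[L]).$$
These measures are nonnegative. In $\nu_g$, the $\sigma$ terms have mass $1/2$. The other terms together are nonnegative and have mass at most $(L+1)\kappa/2\le\sqrt\kappa\le1/2$. We complete each measure to a distribution by placing the remaining mass on $\emptyset$.

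Let $G_g=\bigcup_bP_{b,g}$, so that $k/2\le|G_g|\le k$. Under $\nu_g$,
$$r(G_g)\ge\frac12,\qquad r(S)\le\frac{|S\cap G_g|}{2|G_g|}+\sqrt\kappa. \tag{3}$$

Fix a logged set $S$, and compare the laws of $U\cap S$ under $\nu_g$ and $\nu_0$. A blind copy contributes no difference on nonempty observations. Any other copy in group $g$ contributes $\ell_1$ mass at most $(1+\kappa)/(2B)$. The difference at $\emptyset$ is at most the sum of the others. Averaging over $S$, one record has total variation distance at most $\tau$, and the dataset has distance at most $n\tau$.

Under $\nu_0$, some $g$ satisfies $\mathbb E|\hat S\cap G_g|/|G_g|\le2/L\le2\sqrt\kappa$. Under $\nu_g$, this expectation is at most $2\sqrt\kappa+n\tau$. Substitute into (3). ∎

**Proof of Theorem 2(a).** Let $q$ be the largest power of two with $q\le C/2$. Then $q\ge8$ and $q>C/4$. Let $P$ be the set of one-dimensional subspaces of $\mathbb F_q^{j+1}$, so $k_0\le2q^j\le C^j$. Identify every subspace with the elements of $P$ that it contains.

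The logger draws one uniformly random hyperplane $H$ and logs it in every copy. A fixed $i$-dimensional subspace lies in $H$ with probability
$$a_i=\frac{q^{j+1-i}-1}{q^{j+1}-1}.$$
For $1\le i\le j$ we have $(2q)^{-i}\le a_i\le q^{-i}$, and $a_{j+1}=0$. A set $T$ of at most $j$ arms, viewed in $P$, spans dimension at most $|T|$. This proves the coverage claim.

Let $\sigma_i$ be uniform on $i$-dimensional subspaces, so $\sigma_1=\sigma$. Fix $H$ and draw $U\sim\sigma_i$. Then $U\cap H$ has dimension $i$ with probability $a_i$, and dimension $i-1$ otherwise. Given its dimension, it is uniform among subspaces of $H$, because the stabilizer of $H$ acts transitively on them.

Define
$$\Delta_1=1,\qquad\Delta_{i+1}=-\frac{a_i}{1-a_{i+1}}\Delta_i\quad(1\le i\le j).$$
Under $\sum_i\Delta_i\sigma_i$, intersections of dimension $i\in[j]$ receive total weight $a_i\Delta_i+(1-a_{i+1})\Delta_{i+1}=0$. Hence every hyperplane is blind for $\eta=-\sum_{i\ge2}\Delta_i\sigma_i$.

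Since $|\Delta_{i+1}|\le|\Delta_i|/(q-1)$, we have $\|\eta\|_1\le1/(q-2)\le2/q$. Take $\kappa=2/q$. Then $L\le q$, so each logged set has at most $BLk_0/q\le k$ arms. Lemma 4 with $\tau=0$ gives the ratio $4\sqrt{2/q}\le12/\sqrt C$. ∎

**Proof of Theorem 2(b).** Let $d=\lceil2\log_2n\rceil$ and $\kappa=72d/C$. If $\kappa>1/4$, the claim is trivial for a large enough $c$. Otherwise put $k_0=\lfloor dC/18\rfloor$, so that $dC/36\le k_0\le C^2$.

Markov's polynomial inequality states that $|Q'(0)|\le2d^2\max_{[0,1]}|Q|$ whenever $\deg Q\le d$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\varrho$ on $[0,1]$ with $\|\varrho\|_1\le2d^2$ and $\int Q\,d\varrho=Q'(0)$ for all such $Q$. Define
$$\eta=\frac1{k_0}\int\mathrm{Ber}(a)^{\otimes P}\,d\varrho(a),$$
restricted to nonempty sets. Then $\|\eta\|_1\le2d^2/k_0\le\kappa$.

If $|F|\le d$ and $\emptyset\ne T\subseteq F$, then
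$$\eta\{U\cap F=T\}=\frac1{k_0}\,\frac{\partial}{\partial a}\Big[a^{|T|}(1-a)^{|F|-|T|}\Big]_{a=0}=\frac{\mathbb I\{|T|=1\}}{k_0}.$$
So every set of at most $d$ arms is blind.

Log each of the $BLk_0\le Ck$ arms independently with probability $1/C$. The number logged in one copy is binomial with mean at most $d/6$. It reaches $d$ with probability at most $(e/6)^d\le n^{-2}$. Lemma 4 gives the ratio $4\sqrt\kappa+1/n=O(\sqrt{\log n/C})$. ∎

## D Proof for the Exponent of the Suboptimality Gap

**Proof of Theorem 3(a).** Let $\tau=\sqrt{k\log(2mn)/n}$. If $C\tau>1$, then $\tau^{1/(C-1)}\ge C^{-1/(C-1)}\ge1/2$, and the claim is trivial. Otherwise $\gamma\le2C\tau\le4\tau^{1/(C-1)}$.

Run Steps 1–2 of SAS, and take $g$ from Lemma 6. Return the feasible action that maximizes
$$1-\frac2n\sum_{t>n/2}g(|S\cap S'_t\cap U_t|).$$
By (1), the bias of this estimate of $r'(S)$ is at most the first term in Lemma 6. With probability at least $1-1/n$, its deviation is $O(\tau\|g\|_\infty)$ simultaneously for all feasible $S$. The total error is thus $O(\tau^{1/(C-1)})$, and (2) finishes the proof. ∎

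**Proof of Theorem 3(b).** Choose $\rho\in(1/C,1)$ and $s\in(0,1)$, and put $\bar\rho=1-s(1-\rho)$ and $a=1/\bar\rho-1$. Taking $\rho$ close to $1/C$ and $s$ close to 1 ensures $\frac1{2a}\le\frac1{2(C-1)}+\zeta$. Define
$$b=\frac{\log(128n)}{2a},\qquad h(z)=\exp\Big(-b\,\frac{1+z}{1-z}\Big),\qquad\Delta(z)=\sum_N\Delta_Nz^N=h(sz)-h(s).$$
We have $|h|\le1$ on the unit disk and $0<h(s)<h(0)$, so $|\Delta_N|\le s^N$. Also $\sum_N\Delta_N=0$. Therefore
$$\nu_0(N)=(1-s)s^N,\qquad\nu_\pm(N)=\nu_0(N)\pm(1-s)\Delta_N$$
are probability distributions.

*The two instances.* The arms are $[k]\cup\{o\}$, each logged independently with probability $1/C$. Let $\mu=\sum_{N\ge1}\nu_0(N)k^{-N}$. With probability $1/2$, draw $N\sim\nu_\pm$ and let $U$ be the set of values of $N$ independent uniform draws from $[k]$. Otherwise, let $U=\{o\}$ with probability $\mu$, and $U=\emptyset$ with probability $1-\mu$.

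Omitting $o$ from the ground set loses reward $\mu/2$. Omitting one arm of $[k]$ loses $\frac12\sum_{N\ge1}\nu_\pm(N)k^{-N}=\mu/2\mp\epsilon$, where
$$\epsilon=\frac{1-s}2\big(h(0)-h(s/k)\big)\ge\frac{1-s}2\,e^{-b}\big(1-e^{-2bs/k}\big)=\Omega_{C,\zeta}\big(n^{-1/(2a)}/k\big).$$
So the action $[k]$ has gap $\epsilon$ in the first instance. Every other feasible action has gap at least $\epsilon$ in the second.

*Indistinguishability.* For $k\ge c_1\log n$, Hoeffding's inequality shows that, with probability at least $3/4$, every record has $x_t:=|S_t\cap[k]|/k\le\rho$. Such a record can be simulated from $Y\sim\mathrm{Bin}(N,\rho)$. Keep each of the $Y$ draws with probability $x_t/\rho$, and place it uniformly in $S_t\cap[k]$.

Let $Q_0,Q_\pm$ be the laws of $Y$ under $\nu_0,\nu_\pm$. Then $Q_0(y)=(1-s')s'^{\,y}$, with $s'=s\rho/\bar\rho$. Also $Q_\pm(y)=Q_0(y)\pm(1-s)\Gamma_y$, where $\Gamma(v)=\sum_y\Gamma_yv^y=\Delta(1-\rho+\rho v)$.

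For $|v|<1/s'$, the point $z=s(1-\rho+\rho v)$ lies in the disk $|z-(1-\bar\rho)|<\bar\rho$. This disk also contains $s$, and on it $\mathrm{Re}\frac{1+z}{1-z}\ge a$. Hence $|\Gamma(v)|\le2e^{-ab}$. We have $(1-s)^2/(1-s')=(1-s)\bar\rho\le1$, so Parseval's identity on $|v|=s'^{-1/2}$ gives
$$\chi^2(Q_\pm\|Q_0)\le\sum_y\Gamma_y^2\,s'^{-y}\le4e^{-2ab}=\frac1{32n}.$$

By Pinsker's inequality, each $Q_\pm^{\otimes n}$ is within total variation distance $1/8$ of $Q_0^{\otimes n}$. The two datasets are therefore within distance $1/4+1/4$. Every algorithm incurs gap at least $\epsilon$ with probability at least $1/4$ on one of the instances. ∎

## E Proof for General Nonlinear Rewards

**Proof of Theorem 4.** *Upper bound.* Run Steps 1–2 of SAS. Choose an integer $d\ge w$, and put $K=\lceil Cd\rceil$, so that Lemma 7 with error $\epsilon/8$ gives degree at most $d$. A value $d=O_w(C^w\log^{w+1}(2/\epsilon))$ suffices.

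Fix $S\in\mathcal S$. Draw $X$, the set $W$ from (1), and a uniform threshold $\vartheta\in[0,1]$. Give each arm of $S\cap W$ an independent uniform color in $[K]$. Let $y_a$ be the set of pairs $(i,X_i)$ of color $a$.

The event $R(S\cap W,X)>\vartheta$ holds exactly when some $w$ of the symbols $y_a$ together contain a witness with $h_T(X_T)>\vartheta$. Let $\Pi_\vartheta$ be the function that Lemma 7 gives for this property.

For $0\le j\le K$, keep a uniformly random set of $j$ positions of $y$, and replace the others by the empty set. Let $P(j)$ be the expectation of $\Pi_\vartheta$ on this input, over all the randomness. It has three properties.

1. By Lemma 7, $|P(K)-r'(S)|\le\epsilon/8$.
2. $P$ is a polynomial in $j$ of degree at most $d$. For fixed $y$ and $\vartheta$, the value of $\Pi_\vartheta$ is a multilinear polynomial of degree at most $d$ in the indicators of the kept positions. A monomial of degree $e$ has mean $\binom je/\binom Ke$.
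3. For $j\le d$, one record gives an unbiased $[0,1]$-valued estimate of $P(j)$. Keep each arm of $S\cap S'_t$ with probability $jC/K\le1$, and color it uniformly among $j$ randomly chosen positions. By (1), the resulting input has the required law.

Lagrange interpolation at $0,\dots,d$ gives $P(K)=\sum_{j\le d}L_jP(j)$, with
$$\sum_j|L_j|\le\sum_j\frac{K^d}{j!\,(d-j)!}=\frac{(2K)^d}{d!}\le(4eC)^d.$$
Average the resulting estimates of $P(K)$ over the records, and return the action with the largest average. Hoeffding's inequality, a union bound and (2) bound the expected gap by
$$\frac\epsilon4+w\gamma+O\Big((4eC)^d\sqrt{\log(2n|\mathcal S|)/n}\Big)+\frac2n.$$
This is at most $\epsilon$ at the stated sample size.

*Lower bound.* Take the instances of Theorem 2(b) with coverage coefficient $C^w$ and $k=\lceil C^{2w}\rceil$. Replace each arm by a bundle of $w$ arms. Their outcomes are uniform bits conditioned on having XOR equal to the original outcome, drawn independently across bundles. Actions are unions of at most $k$ bundles. The reward is 1 if some chosen bundle has XOR 1, which is a $w$-witness reward.

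Log each new arm independently with probability $1/C$. A bundle is fully logged with probability $C^{-w}$, and a partly logged bundle shows independent uniform bits. The new dataset can thus be simulated from the original one. For a small enough constant $c$ and $n=\exp(cC^w)$, Theorem 2(b) gives a ratio below $1/2$, and hence a gap above $1/4$. Fewer records cannot help. ∎

## F Proof for the Application to Cascading Bandits

**Proof of Theorem 5(a).** If $U$ meets $S^*$, a logged list contains a fixed item of $U\cap S^*$ with probability at least $1/C$. This proves the first claim.

For the second, let $L=\lfloor C/8\rfloor$. Take items $x_{i,a}$ and $y_{i,g}$, for $i\in[k]$ and $a,g\in[L]$. In instance $g$, draw $(i,a)$ uniformly and set $U=\{x_{i,a},y_{i,g}\}$. The action $\{y_{i,g}:i\in[k]\}$ has reward 1.

The logger picks $B=\lfloor k/(2L)\rfloor$ distinct indices $i$ uniformly. It lists all their $x$ items, followed by all their $y$ items. Each item is listed with probability $B/k\ge1/(4L)$. Every such list is read to the end with probability at least $1-B/k\ge1/2$. So each item is examined with probability at least $1/C$.

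No $y$ item is ever clicked, so the law of the data does not depend on $g$. Averaged over $g$, every item is attractive with probability $1/(kL)$. Any output therefore has average reward at most $1/L\le16/C$. ∎

**Proof of Theorem 5(b).** Restrict attention to items with $\lambda_i\ge1/(Ck)$. There are at most $Ck$ of them, and they include $S^*$. Put
$$s=\lceil k/2\rceil,\qquad\ell=\Big\lfloor\frac{\log n}{8\log(10k)}\Big\rfloor,\qquad M=2C\log n,\qquad\beta=\frac{\ell^2}M.$$
The assumptions give $1\le\ell\le k/4$ and $\beta\le1$.

Let $\nu$ be the law of $U$ reweighted by $(1-\lambda(U))^s$, the probability of no click in the first $s$ positions. Let $\phi(N)=\psi(\min\{1,N/M\})$. By Lemma 5, $\phi$ satisfies the hypotheses of Lemma 3. Define $f$ and $\Psi$ as in that lemma.

*Estimating the score.* Fix a set $A$ of retained items, ignoring dummy arms, and let $N=|U\cap A|$. For a logged list $(a_1,\dots,a_k)$ and $0\le e\le2\ell-1$, define
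$$Z_e=\mathbb I\{\text{no click in the first }s+e\text{ positions}\}\prod_{j=s+1}^{s+e}\frac{\mathbb I\{a_j\in A\}}{\lambda_{a_j}}.$$
Then $0\le Z_e\le(Ck)^e$ and $\mathbb EZ_e=\int(|A|-N)^e\,d\nu$.

Expand $\psi((|A|-x)/M)=\sum_ed_ex^e$, and let $\hat\Psi(A)$ be the sample mean of $\sum_ed_eZ_e$. Its expectation is $\int\psi(N/M)\,d\nu$. Since $(|A|+Ck)/M\le k$, Lemma 5 bounds each summand in absolute value by $\|\psi\|k^{2\ell}\le(10k)^{2\ell}\le n^{1/4}$.

Bias arises only from outcomes with $x=N/M>1$. Their weight $(1-\lambda(U))^s$ is at most $e^{-N/(2C)}=n^{-x}$. Also $0\le\psi(x)-\psi(1)\le100^\ell x^{2\ell}$. Since $2\ell\le\log n$, the bias is at most $n^{-3/4}$.

*The output.* Take $J=\lceil\beta^{-1/2}\rceil\le2\sqrt M$. The union bound of Appendix B gives $Jk\xi=\tilde O(n^{1/4}\varepsilon_n)$.

Let $v$ be the expected reward of the first $s$ positions of a logged list. Then $f\le r$ and $f(S^*)\ge r(S^*)-v$. Return such a prefix with probability $1/2$, and otherwise return the output of Lemma 3. The expected reward is at least
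$$\frac v2+\frac{\sqrt\beta}{224}\big(r(S^*)-v\big)-\tilde O(n^{1/4}\varepsilon_n)\ge\frac{\sqrt\beta}{224}\,r(S^*)-\tilde O(n^{1/4}\varepsilon_n).$$
Finally, $\sqrt\beta\ge c\sqrt{\log n/C}/\log k$.

*The lower bound.* In the nontrivial case of Theorem 2(b), pad the ground set to $m=\lfloor Ck/2\rfloor$ items and let $\lambda$ be uniform. Each item is listed with probability at least $1-e^{-2/C}\ge1/C$. The number of positions falling in one copy is binomial with mean at most $3k_0/C\le d/6$. The same application of Lemma 4 therefore holds, even if the learner sees the outcome of every listed item. ∎

## G Auxiliary Lemmas

For a polynomial $Q(u)=\sum_jQ_ju^j$, let $\|Q\|=\sum_j|Q_j|2^j$. This norm is submultiplicative.

**Lemma 5 (The extrapolating polynomial).** *For every integer $\ell\ge1$, $\psi$ is a nondecreasing polynomial of degree $2\ell-1$, with $\psi(0)=0$ and $\|\psi\|\le100^\ell$. On $[0,1]$ it satisfies $\psi(u)\le\min\{\ell^2u,2\}$. On $[0,\ell^{-2}]$ it satisfies $\psi(u)\ge\ell^2u/7$.*

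*Proof.* We have $\psi'=\ell^2F^2$, where $F(u)=(1-T_\ell(1-2u))/(2\ell^2u)$ is a polynomial of degree $\ell-1$. For $u=\sin^2x$ with $x\in(0,\pi/2]$,
$$F(u)=\frac{\sin^2(\ell x)}{\ell^2\sin^2x}\le\min\Big\{1,\frac1{\ell^2u}\Big\}.$$
Integrating gives the upper bounds on $\psi$.

If $u\le\ell^{-2}$, then $\ell x\le\pi/2$, so $\sin(\ell x)\ge\frac2\pi\ell\sin x$. Thus $F^2\ge16/\pi^4>1/7$, which gives the lower bound.

All roots of $T_\ell(1-2u)$ are positive, so its coefficients alternate in sign. Its norm is therefore $T_\ell(5)\le10^\ell$. Hence $\|F\|\le10^\ell/(4\ell^2)$ and $\|\psi\|\le2\ell^2\|F\|^2\le100^\ell$. ∎

The next lemma combines the duality in the proof of Theorem 4 of Polyanskiy et al. (2017) with their Proposition 9, at erasure probability $1-1/C$.

**Lemma 6 (Lossy population recovery).** *For $C\ge2$, $\tau\in(0,1]$ and every $k$, there is $g:\{0,\dots,k\}\to\mathbb R$ with*
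$$\max_{0\le N\le k}\big|\mathbb E\,g(\mathrm{Bin}(N,1/C))-\mathbb I\{N=0\}\big|+\tau\|g\|_\infty\le\tau^{1/(C-1)}.$$

**Lemma 7 (Low-degree witness detection).** *Fix $w$. Let $\Sigma$ be a finite alphabet, let $K\ge w$ and $\epsilon\in(0,1)$, and fix a property of $w$-tuples of symbols. There is $\Pi:\Sigma^K\to[0,1]$ that is everywhere within $\epsilon$ of the indicator that some $w$ distinct positions have the property. Moreover, $\Pi$ has degree $O_w(K^{w/(w+1)}\log(2/\epsilon))$, meaning that it is a sum of functions each depending on at most that many positions. The bound does not depend on $\Sigma$.*

*Proof.* This is the $w$-subset finding problem. It has a bounded-error quantum algorithm with $O_w(K^{w/(w+1)})$ queries (Ambainis, 2007; Childs and Eisenberg, 2005; Magniez et al., 2011). A majority vote over $O(\log(2/\epsilon))$ repetitions reduces the error to $\epsilon$. Let $\Pi$ be the acceptance probability. By the polynomial method (Beals et al., 2001), its degree is at most twice the number of queries. ∎
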